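# Lead Time and Context Similarity in Learning for Unit Commitment

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we ask how much of the similarity assumption behind contextual learning for unit commitment (UC) survives when units are committed $n$ periods ahead. We consider a time-homogeneous Markov net load in $[0,1]$. The context consists of past loads, and the probability of every interval in the next period is $L$-Lipschitz in the context. The standard bound on the $n$-period Lipschitz constant is exponential in $n$. We prove that if the context is the last load alone, the worst-case constant is polynomial in $n$, without any mixing, density, or monotonicity assumption. For every $L>1$ that is not an odd integer, it equals $n^{k+o(1)}$ with $k=\lfloor (L-1)/2\rfloor$. In contrast, with two past loads and $L\ge24$, it is exponential. For one past load and $L>3$ not an odd integer, we then show that the coefficient of $T^{2/3}$ in the minimax regret against the myopic benchmark lies between constant multiples of $n^{(k-1)/3}$ and $n^{k/3+o(1)}$ for large $n$.**

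***Index Terms*—Contextual learning, lead time, Markov kernels, Lipschitz continuity, unit commitment.**

## I. Introduction

Thermal units need time to start, so a microgrid has to fix its schedule before the load is known. Lee, Tekin, van der Schaar, and Lee [1] learn such schedules from context information that includes past loads. Their regret analysis rests on a similarity assumption [1, Assumption 1]: the probability that the net load falls in any given interval is Lipschitz in the context. They analyze a zero preparation time and remark that this does not affect the bound.

When the context consists of past loads, however, the uncertain quantity of one period becomes the context of the next. Similarity one period ahead then implies some similarity $n$ periods ahead, and the constant in the latter controls the regret. We determine how large this constant can be.

The answer is known for two neighboring notions of similarity. For kernels that are Lipschitz in total variation, as in [2], the constant never increases. For kernels that are Lipschitz in the Wasserstein distance, it can grow as $L^n$ [3], [4], and an exponential dependence of the regret on the horizon is unavoidable in the corresponding control problems [5]. Better bounds are available under Wasserstein ergodicity [6] or stochastic monotonicity [7]. Quasi-compactness arguments [8] also control the iterates of a kernel, but with constants that depend on that kernel. Lead times have been studied in online inventory control as well, e.g., in [9].

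The assumption of [1] lies strictly between the two notions. To our knowledge, the best general bound for it has been the exponential one inherited from the Wasserstein theory. We show that its true behavior differs from both, as summarized in Table I.

**TABLE I. Comparison With Related Works**

| | One-period similarity | Context | Worst $n$-period constant |
|---|---|---|---|
| Setting of [2] | Total variation | State | At most $L$ |
| [3], [4] | Wasserstein | State | $L^n$ |
| This paper | Intervals | One past load | $n^{\lfloor (L-1)/2\rfloor+o(1)}$, $L$ not an odd integer |
| This paper | Intervals | Two or more past loads | $L^{\Theta(n)}$, $L\ge24$ |

Our contributions are as follows.

- For one past load, we prove an explicit polynomial bound and find the exact exponent for every $L>1$ other than the odd integers. The exponent is a staircase function of $L$.
- We show that a second past load restores exponential growth when $L\ge 24$.
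- For one past load, we derive bounds on the amplification of model errors and on the minimax regret.

Sections II and III give the model and the problem. Section IV presents the results, and Section V concludes. The proofs are in the appendices.

## II. System Model

Let $Y_t\in[0,1]$ be the normalized net load, i.e., demand minus renewable output. The context is $\mathbf x_t=(Y_t,\dots,Y_{t-d+1})$. Given the past, $Y_{t+1}$ has law $P(\mathbf x_t,\cdot)$ for an unknown kernel $P$. For a measure $\sigma$ of total mass zero, define
$$\|\sigma\|_{\mathcal I}=\sup\{|\sigma(I)|: I\text{ is an interval}\}.$$

*Assumption 1:* For a constant $L\ge1$ and all $\mathbf x,\mathbf x'\in[0,1]^d$,
$$\|P(\mathbf x,\cdot)-P(\mathbf x',\cdot)\|_{\mathcal I}\le L\|\mathbf x-\mathbf x'\|_2 .$$

We denote the class of such kernels by $\mathcal K_d(L)$. This is the assumption of [1] for our context. Its second condition, on partial means, follows with the same constant because $\mathbb E[Y1\{Y\in I\}]=\int_0^1\mathbf P(Y\in I,\,Y>u)\,du$.

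After observing $Y_t$, the system chooses a schedule $a(t)$ for period $t+n$. We call $n\ge1$ the *lead time*; it is $T_{sc}+1$ in the notation of [1]. The schedule belongs to a known feasible set that depends on the unit status $\mathbf s(t)$, which is determined by the earlier schedules. A schedule $a$ with total output $p(a)$ costs
$$C_{gen}(a,\mathbf s(t))+LSP\,[Y_{t+n}-p(a)]^++PCP\,[p(a)-Y_{t+n}]^+ . \tag{1}$$
The fuel and start-up cost $C_{gen}$ is known, and the shedding and curtailment prices are normalized to lie in $[0,1]$. We assume that the minima over feasible schedules are attained.

## III. Lead-Time Problem

Let $P^n(\mathbf x,\cdot)$ be the law of $Y_{t+n}$ given $\mathbf x_t=\mathbf x$. Our main object is
$$\Lambda^{(d)}_n(L)=\sup_{P\in\mathcal K_d(L)}\ \sup_{\mathbf x\ne\mathbf x'}\frac{\|P^n(\mathbf x,\cdot)-P^n(\mathbf x',\cdot)\|_{\mathcal I}}{\|\mathbf x-\mathbf x'\|_2}.$$
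We write $\Lambda_n$ for $\Lambda_n^{(1)}(L)$. The worst kernel may depend on $n$.

As in [1], the regret $R(T)$ is the expected excess cost of the decisions at $t=1,\dots,T$ over a myopic benchmark. The benchmark knows $P$ and chooses the feasible schedule with the lowest expected cost for the learner's current status and context.

## IV. Similarity Over Long Lead Times

### A. Why Does the Constant Become an Exponent?

Consider the uniform distributions on two interleaved sets of $N$ points. They have disjoint supports, but their interval distance is only $1/N$. A chain can therefore store one bit in the choice of set. Doing so requires about $2N$ alternations, each of length $1/(LN)$. This uses a fraction $2/L$ of the load range, regardless of $N$. A bit stored in just two points uses only $1/L$.

At almost no further cost, the bit can leak at rate $1/n$ to a pair of sets that is about $n$ times coarser. Each leak amplifies a difference by a factor of order $n$. There is room for $k$ leaks when $2k+1<L$. The main work is to prove that no other mechanism gives a larger exponent.

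### B. Growth of the Similarity Constant

*Theorem 1:* Let $d=1$, $L\ge1$, and $k=\lfloor (L-1)/2\rfloor$.

(a) For all $n\ge1$, $\ \Lambda_n\le5L^2n^{L^2}$.

(b) As $n\to\infty$, $\ \Lambda_n\le n^{k+o(1)}$.

(c) If $L$ is not an odd integer, then $\Lambda_n\ge c\,n^k$ for all large $n$, where $c=c(L)>0$.

*Proof:* See Appendices A, B, and C. ■

Thus, the growth is subpolynomial for $L<3$, and its exponent is one for $3<L<5$, two for $5<L<7$, and so on. At an odd integer $L\ge3$, monotonicity in $L$ places the growth between $n^{k-1}$ and $n^{k+o(1)}$.

The theorem also tells how accurate an *a priori* model has to be.

*Corollary 1:* Let $P\in\mathcal K_1(L)$, and let $\hat P$ be any kernel with $\sup_x\|\hat P(x,\cdot)-P(x,\cdot)\|_{\mathcal I}\le\epsilon$. Then, uniformly in $P$, $\hat P$, and $\epsilon$,
$$\sup_x\|\hat P^n(x,\cdot)-P^n(x,\cdot)\|_{\mathcal I}\le\epsilon\,n^{k+1+o(1)}.$$
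If $L$ is not an odd integer, there are pairs with $\epsilon=O(n^{-k-1})$ whose $n$-period error is bounded away from zero.

*Proof:* See Appendix C. ■

With a second past load, alternate periods can act as a clock. The clock lets the chain reuse one part of the load range at every scale.

*Theorem 2:* For $d\ge2$, $L\ge24$, and all $n\ge1$,
$$\lfloor L/12\rfloor^{n/2}\le\Lambda^{(d)}_n(L)\le L(1+L)^{n-1}.$$

*Proof:* See Appendix D. ■

### C. Regret Bounds

For $d=1$, we use the usual partitioning approach [1], [10], with nonoverlapping samples in each cell.

**Algorithm 1.** Divide $[0,1]$ into $m$ equal cells. In each period $t=1,\dots,T$:

1. If period $t-n$ was marked, add $Y_t$ to the sample of the cell containing $Y_{t-n}$.
2. Let $I$ be the cell containing $Y_t$. Mark $t$ unless a visit to $I$ was marked in the previous $n-1$ periods.
3. Choose a feasible schedule that minimizes the mean of (1) over the sample of $I$. If the sample is empty, use the uniform law.

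*Theorem 3:* Let $d=1$ and $k=\lfloor (L-1)/2\rfloor$.

(a) Let $\Lambda\ge\max\{1,\Lambda_n\}$ and $m=\lceil\Lambda^{2/3}T^{1/3}\rceil$. For every microgrid, every $P\in\mathcal K_1(L)$, and every initial law, Algorithm 1 satisfies
$$R(T)\le C\Lambda^{1/3}T^{2/3}+C'\sqrt T,$$
where $C$ is absolute and $C'$ depends only on $n$, $L$, and $\Lambda$.

(b) Let $L>3$ not be an odd integer. For all large $n$ and all $T\ge n^{k+2}$, there is a one-unit microgrid in which every algorithm has
$$R(T)\ge c(L)\,n^{(k-1)/3}\,T^{2/3}$$
for some $P\in\mathcal K_1(L)$ and some initial law, where $c(L)>0$.

*Proof:* See Appendix E. ■

The lead time therefore leaves the order in $T$ unchanged, in agreement with the remark in [1]. The leading coefficient, however, is at most $n^{k/3+o(1)}$, and it is unbounded in $n$ for every $L>5$.

## V. Conclusion and Future Work

We showed that interval similarity for a scalar Markov load degrades polynomially with the lead time. We found the exact worst-case exponent away from the odd integers and showed that a second lag can make the degradation exponential. We have not determined the exponent at odd integers $L\ge3$, and our regret bounds differ by a factor $n^{1/3+o(1)}$. The extremal kernels are artificial, so the lower bounds describe the limits of the assumption rather than the behavior of measured loads.

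## Appendix A: Proof of Theorem 1(a)

*Reduction to finite chains.* Fix $P\in\mathcal K_1(L)$, points $x,x'$, and an interval $I=(a,b]$ or $[0,b]$; these intervals suffice for the supremum. Take a finite grid containing $0$, $1$, $x$, $x'$, and the endpoints of $I$. Let $\tilde P$ be $P$ followed by rounding up to the grid. Rounding is monotone, so $\tilde P$ satisfies Assumption 1. Also $\tilde P1_I=P1_I$.

The Wasserstein distance on $[0,1]$ is at most $\|\cdot\|_{\mathcal I}$, so $P^j1_I$ is $L^j$-Lipschitz for $j\ge1$. Telescoping shows that $\tilde P^n1_I\to P^n1_I$ as the mesh tends to zero. Hence, it suffices to treat chains on finitely many points $x_0<\dots<x_N$ of $[0,1]$.

*A Hilbert space.* Let $\mathcal H$ be the space of complex measures of mass zero on these points. Put $w_i=x_i-x_{i-1}$ and $F_\sigma(i)=\sum_{j<i}\sigma(x_j)$. Use the Cramér norm
$$\|\sigma\|^2=\sum_{i=1}^Nw_i|F_\sigma(i)|^2 .$$
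Since $\sigma=\sum_iF_\sigma(i)(\delta_{x_{i-1}}-\delta_{x_i})$, Assumption 1 gives
$$\|\sigma\|\le\|\sigma\|_{\mathcal I},\qquad\|\sigma P\|_{\mathcal I}\le L\|\sigma\|. \tag{2}$$
A function $g$ acts on $\mathcal H$ by $\sigma(g)=\sum_x\sigma(x)g(x)$. By Cauchy–Schwarz, its dual norm $\|g\|_*$ is at least its variation $V(g)=\sum_i|g(x_i)-g(x_{i-1})|$.

The vectors $w_i^{-1/2}(\delta_{x_{i-1}}-\delta_{x_i})$ form an orthonormal basis, and their images under $P$ have norms at most $Lw_i^{1/2}$. Thus, $P$ has Hilbert–Schmidt norm at most $L$ on $\mathcal H$. Its eigenvalues satisfy $|\lambda_i|\le1$ and $\sum_i|\lambda_i|^2\le L^2$. Carleman's inequality [11], in the form [12, (1.1)], gives
$$\|(I-zP)^{-1}\|\prod_i\big|(1-z\lambda_i)e^{z\lambda_i}\big|\le e^{(1+|z|^2L^2)/2} \tag{3}$$
whenever $I-zP$ is invertible.

For $|z|=\rho<1$, we have
$$-\log|(1-z\lambda_i)e^{z\lambda_i}|\le|\lambda_i|^2\big(-\log(1-\rho)-\rho\big).$$
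Hence, $\|(I-zP)^{-1}\|\le e^{1/2}(1-\rho)^{-L^2}$. Cauchy's estimate with $\rho=m/(m+1)$ yields
$$\|P^m\|\le5(m+1)^{L^2},\qquad m\ge0. \tag{4}$$
Finally, for $n\ge2$, (2) gives
$$\|(\delta_x-\delta_{x'})P^n\|_{\mathcal I}\le L^2\|P^{n-2}\|\,|x-x'|. \tag{5}$$
This proves (a), the case $n=1$ being immediate. ■

## Appendix B: Proof of Theorem 1(b)

We show that fast growth requires many persistent bits at separated spatial scales, and that the unit interval has no room for them. The general link between slow eigenvalues and persistent sets is familiar from metastability [13].

We begin with the packing argument. A set $A$ with $V(1_A)=V$ splits the states into $V+1$ alternating runs. Either $A$ or its complement consists of at most $\lceil V/2\rceil$ runs. Therefore,
$$|\sigma(A)|\le\lceil V/2\rceil\,\|\sigma\|_{\mathcal I},\qquad\sigma\in\mathcal H. \tag{6}$$

Fix $\kappa\in(0,1/4)$ such that $L':=L/(1-2\kappa)<2k+3$. Given sets $A^1,\dots,A^s$, call a state $x$ *decided* if $P(x,A^\ell)\notin(\kappa,1-\kappa)$ for all $\ell$. Its $\ell$th label is $P(x,A^\ell)$ rounded to $0$ or $1$. Suppose that decided states exist. Every other state receives the labels of the nearest decided state to its left, or of the first decided state if there is none to its left. The *pullback* $\tilde A^\ell$ is the set of states whose $\ell$th label is $1$.

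*Lemma 1:* Let $V^\ell=V(1_{A^\ell})$ and $\tilde V^\ell=V(1_{\tilde A^\ell})$. Then $\tilde V^\ell\le L'V^\ell$. If all $V^\ell\ge1$, then
$$\sum_{\ell=1}^s\frac{\tilde V^\ell-\sum_{j<\ell}\tilde V^j}{\lceil V^\ell/2\rceil}\le L'. \tag{7}$$

*Proof:* By (6), label $\ell$ can change between consecutive decided states only if $V^\ell\ge1$ and their distance is at least $1/(L'\lceil V^\ell/2\rceil)$. This proves the first claim. For the second, charge each such gap to the smallest label that changes across it. At least $\tilde V^\ell-\sum_{j<\ell}\tilde V^j$ gaps are charged to $\ell$, and all the gaps have total length at most one. ■

Suppose now that (b) fails. By (5), there are $\alpha>k$ and finite chains $P=P_n$ satisfying Assumption 1 with $\|P^n\|\ge n^\alpha$ along a subsequence. We pass to further subsequences freely. We write $u\lesssim v$ for $u\le n^{o(1)}v$, uniformly in all indices. A quantity is *negligible* if it is smaller than every fixed power of $n$. The norm $\|\sigma\|_1=\sum_x|\sigma(x)|$ does not increase under $P$.

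### Step 1: The slow subspace

At most $4L^2$ eigenvalues have modulus above $1/2$. Pass to a subsequence on which $-\log(1-|\lambda_i|)/\log n$ converges in $[0,\infty]$ for each of them. We obtain $r\le4L^2$ *slow* eigenvalues with $1-|\lambda_i|\le n^{-c_0}$ for a fixed $c_0>0$. All the others satisfy $1-|\lambda_i|\ge\gamma$, where $1/2\ge\gamma\gtrsim1$.

Apply (3) with $1/|z|=1-\gamma/2$. A factor with $|z\lambda_i|\le1/2$ is at least $e^{-|z\lambda_i|^2}$. There are at most $8L^2$ other factors, each at least a constant times $\gamma$. Thus, the resolvent has norm $\lesssim1$ on the circle of radius $1-\gamma/2$.

Let $\Pi$ be the spectral projection for the slow eigenvalues, and let $E$ be its range. Contour integration gives
$$\|\Pi\|\lesssim1,\qquad\|P^m(I-\Pi)\|\lesssim(1-\gamma/2)^m .$$
In particular, $r\ge1$ and $\|P^n|_E\|\gtrsim n^\alpha$.

Let $m_0=\lceil\gamma^{-1}\log^2n\rceil\lesssim1$. Let $q$ be the polynomial of degree less than $r$ that interpolates $z^{-m_0}$ at the slow eigenvalues, with multiplicities. Its coefficients are $O(m_0^r)$, by Newton's formula and the Cauchy integral for divided differences on the boundary of the annulus $\big||z|-1\big|\le1/m_0$. Therefore, $S=P^{m_0}q(P)$ satisfies
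$$S\Pi=\Pi,\qquad\|S-\Pi\|\text{ is negligible},\qquad\|\sigma S\|_1\lesssim\|\sigma\|_1. \tag{8}$$

### Step 2: A basis ordered by scale

Put $b=L^2+1$ and $D=L^2+rb$. We construct an orthonormal basis $e_1,\dots,e_r$ of $E$ inductively. Let $\tau_j$ minimize $\|\tau\|_1$ over $\tau\in\mathcal H$ subject to
$$\|\tau\|\le n^D,\qquad\operatorname{dist}\big(\tau\Pi,\operatorname{span}(e_1,\dots,e_{j-1})\big)\ge1 .$$
The distance equals one at the minimum. Let $e_j$ be the component of $\tau_j\Pi$ orthogonal to the span, and put $N_j=\|\tau_j\|_1$. Then $0<N_1\le\dots\le N_r$.

Define $\phi_j(\sigma)=\langle\sigma\Pi,e_j\rangle$. Testing the minimization with $\sigma/\phi_j(\sigma)$ shows that
$$|\phi_j(\sigma)|\le\max\{\|\sigma\|_1/N_j,\ n^{-D}\|\sigma\|\}. \tag{9}$$
By the Hahn–Banach theorem, $\phi_j(\sigma)=\sigma(g_j)+\psi_j(\sigma)$ for a function $g_j$ and a functional $\psi_j$ with
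$$\|g_j\|_\infty\le1/N_j,\qquad\|\psi_j\|\le n^{-D},\qquad V(g_j)\le\|g_j\|_*\lesssim1. \tag{10}$$

Define recursively $\sigma_j=\big(\tau_j-\sum_{i<j}\phi_i(\tau_j)\sigma_i\big)S$. For $i<j$, we have $|\phi_i(\tau_j)|\le N_j/N_i$ by (9), and also $|\phi_i(\tau_j)|\lesssim n^D$. Induction with (8) gives
$$\sigma_j\Pi=e_j,\qquad\|\sigma_j-e_j\|\text{ is negligible},\qquad N_j\le\|\sigma_j\|_1\lesssim N_j. \tag{11}$$
The lower bound holds because $\sigma_j$ is feasible in the minimization.

Let $K$ be the matrix of $P|_E$ in this basis, so that $(K^m)_{ij}=\phi_j(\sigma_iP^m)$. By (4), (9), and (11),
$$|(K^m)_{ij}|\le5(m+1)^{L^2},\qquad|(K^m)_{ij}|\lesssim N_i/N_j+n^{-rb},\qquad0\le m\le n. \tag{12}$$

Pass to a subsequence on which the indices form $s$ consecutive *blocks* as follows. Within a block, $N_{j+1}/N_j\lesssim1$. Between blocks, $N_{j+1}/N_j\ge n^{c_1}$ for a fixed $c_1\in(0,1]$.

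### Step 3: There are at least $k+2$ blocks

Define a diagonal matrix $W$ by $W_1=1$ and $W_{j+1}/W_j=\min\{N_{j+1}/N_j,n^b\}$. Then
$$|(K^m)_{ij}|\lesssim W_i/W_j,\qquad0\le m\le n. \tag{13}$$
Indeed, use the first bound in (12) if $W_i/W_j\ge n^b$, and the second otherwise. Thus, $G=W^{-1}KW$ satisfies $\|G^m\|\lesssim1$ for $m\le n$. Also $|G_{ij}|\le LW_j/W_i$.

Fix $\varepsilon>0$. Define a diagonal matrix $U$ by $U_1=1$ and $U_{j+1}/U_j=\max\{1,n^{-1-\varepsilon}W_{j+1}/W_j\}$. Write $G=G_0+G_1$, where $G_1$ contains the entries with $U_i>U_j$. For these entries,
$$|G_{ij}|\le|G_{ij}|\,U_i/U_j\le Ln^{-1-\varepsilon}.$$

We use the following fact, which follows by expanding the power. If $\|X^m\|\le\beta$ for $0\le m\le n$ and $n\beta\|X'\|\le1$, then $\|(X+X')^m\|\le e\beta$ for $m\le n$.

First, the fact gives $\|G_0^m\|\lesssim1$. The powers of $G_0$ vanish at entries with $U_i>U_j$, so $\|UG_0^mU^{-1}\|\lesssim1$ as well. A second application gives $\|UG^nU^{-1}\|\lesssim1$. Hence,
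$$|(K^n)_{ij}|\lesssim\frac{W_i/U_i}{W_j/U_j}\le\prod_{l<r}\min\Big\{\frac{W_{l+1}}{W_l},\,n^{1+\varepsilon}\Big\}\lesssim n^{(1+\varepsilon)(s-1)} .$$
Since $\varepsilon$ is arbitrary, $s-1\ge\alpha>k$. Thus, $s\ge k+2$.

### Step 4: Every block carries a persistent signal

Let $c=\min\{c_0,c_1/(2L^2)\}$ and $M=\lfloor n^c\rfloor$. Then $|\det G^M|$ is bounded below by a positive constant. All entries of $G^M$ are $\lesssim1$. By (12), those whose row belongs to a later block than their column are $O(n^{-c_1/2})$.

In the expansion of the determinant, only permutations that preserve the blocks can therefore contribute more than $o(1)$. It follows that each block $\ell$ contains indices $i,j$ with $|(K^M)_{ij}|\gtrsim1$. For these indices and $0\le t\le M$, put
$$\nu_\ell=N_j,\qquad\mu_t^\ell=\frac{\sigma_iP^t}{\|\sigma_i\|_1},\qquad f_t^\ell=N_jP^{M-t}g_j .$$
We have $\|\mu^\ell_t\|_1\le1$, $\|f_t^\ell\|_\infty\le1$, and the following three properties.

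**(P1)** $|\mu_t^\ell(f_t^\ell)|\gtrsim1$.

Indeed, the pairing equals $(N_j/\|\sigma_i\|_1)\big((K^M)_{ij}-\psi_j(\sigma_iP^M)\big)$, and the $\psi_j$ term is $O(n^{-rb})$.

**(P2)** The function $f_t^\ell$ is within $O(n^{-c_1/2})$, in the supremum norm, of a function of variation $\lesssim\nu_\ell$.

To see this, put $m=M-t$. Since $\phi_j(\sigma P^m)=\sum_l\phi_l(\sigma)(K^m)_{lj}$, (4) and (10) give
$$\Big\|P^mg_j-\sum_l(K^m)_{lj}g_l\Big\|_*=O(n^{-rb}).$$
After multiplication by $N_j$, the terms with $l$ in later blocks have supremum norm $O(n^{-c_1/2})$, by (10) and (12). Subtract them from $f_t^\ell$. The remainder has variation $\lesssim N_j$, by (10) and (13).

**(P3)** For $t\ge1$ and every set $A$, $\ |\mu_t^\ell(A)|\lesssim V(1_A)/\nu_\ell+n^{-c_1/2}$.

By (4) and (11), $\sigma_iP^{t-1}$ equals $\sum_l(K^{t-1})_{il}\sigma_l$ up to an error that is negligible in $\mathcal H$. The terms with $l$ in earlier blocks have $\|\cdot\|_1$ norm $\lesssim n^{-c_1/2}N_i$. The rest, including the error, has Hilbert norm $\lesssim1$ by (13). Apply $P$, use (2) and (6), and divide by $\|\sigma_i\|_1$.

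### Step 5: The signals do not fit

Let $H=\lfloor\eta\log n\rfloor$, where $\eta>0$ is fixed and so small that $\kappa^{-H}\le n^{c/4}$ and $(L')^{2H}\le n^{c_1/2}$. Run the chain from the probability distribution $\pi_0(x)=s^{-1}\sum_\ell|\mu_0^\ell(x)|$. The law $\pi_t$ of $Y_t$ satisfies $|\mu_t^\ell(x)|\le s\pi_t(x)$.

Each $f_t^\ell(Y_t)$ is a martingale bounded by one. By orthogonality of the increments, there are times $1\le t_0<t_1=t_0+H\le M$ with
$$\sum_\ell\mathbb E\big|f^\ell_{t_1}(Y_{t_1})-f^\ell_{t_0}(Y_{t_0})\big|^2\lesssim n^{-c}.$$
Fix $\ell$. Using (P1), (P2), and real or imaginary parts, we obtain real functions $u,v$ with $|u|\le1$ and
$$|\mu^\ell_{t_0}(u)|\gtrsim1,\qquad V(v)\lesssim\nu_\ell,\qquad\mathbb E|v(Y_{t_1})-u(Y_{t_0})|\lesssim n^{-c/2}.$$

We turn these functions into sets. Since $\mu^\ell_{t_0}(u)=\int_{-1}^1\mu_{t_0}^\ell(\{u>\theta\})\,d\theta$, the integrand has modulus $\gtrsim1$ on a set of thresholds of measure $\gtrsim1$. Moreover,
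$$\int V(1_{\{v>\theta\}})\,d\theta=V(v),\qquad\int\big|1_{\{y>\theta\}}-1_{\{y'>\theta\}}\big|\,d\theta=|y-y'|.$$
Markov's inequality thus provides a threshold $\theta$ for which $A_{t_1}^\ell=\{v>\theta\}$, $B^\ell=\{u>\theta\}$, and $\xi^\ell=1_{B^\ell}(Y_{t_0})$ satisfy
$$V(1_{A^\ell_{t_1}})\lesssim\nu_\ell,\qquad|\mu_{t_0}^\ell(B^\ell)|\gtrsim1,\qquad\mathbf P\big(1_{A_{t_1}^\ell}(Y_{t_1})\ne\xi^\ell\big)\lesssim n^{-c/2}. \tag{14}$$

For $t=t_1-1,\dots,t_0$, let $(A_t^\ell)_\ell$ be the pullback of $(A_{t+1}^\ell)_\ell$. Let $\delta_t$ be the probability that $1_{A_t^\ell}(Y_t)\ne\xi^\ell$ for some $\ell$. The bits $\xi^\ell$ are known at every time $t\ge t_0$.

Outside an event of probability at most $\delta_{t+1}/\kappa$, the conditional probability at time $t$ of an error at time $t+1$ is at most $\kappa$. In that case, $Y_t$ is decided and has the labels $\xi^\ell$. By backward induction, the pullbacks exist and $\delta_t\le\delta_{t+1}/\kappa$. Hence, $\delta_{t_0}\lesssim n^{-c/4}$.

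Write $V_t^\ell=V(1_{A_t^\ell})$. We have $|\mu_{t_0}^\ell(A_{t_0}^\ell)-\mu_{t_0}^\ell(B^\ell)|\le s\delta_{t_0}$. By (14) and (P3), $V_{t_0}^\ell\gtrsim\nu_\ell$. The first claim of Lemma 1 now gives, throughout the window,
$$V_t^\ell\ge1,\qquad(L')^{-H}\nu_\ell\lesssim V_t^\ell\lesssim(L')^H\nu_\ell .$$
Consequently, $V_t^j/V_{t+1}^\ell\to0$ for $j<\ell$, and $V_{t+1}^\ell\to\infty$ for $\ell\ge2$, uniformly in $t$. With $\rho_t^\ell=V_t^\ell/V_{t+1}^\ell\le L'$, inequality (7) implies
$$\rho_t^1+2\sum_{\ell=2}^s\rho_t^\ell\le L'+o(1).$$

Average this over $t_0\le t<t_1$. By the arithmetic–geometric mean inequality, the average of $\rho_t^\ell$ is at least $(V_{t_0}^\ell/V_{t_1}^\ell)^{1/H}\ge1-o(1)$. Hence, $2s-1\le L'<2k+3$, which contradicts $s\ge k+2$. ■

## Appendix C: Proof of Theorem 1(c) and Corollary 1

*A nested word.* For integers $h\ge0$ and $J\ge1$, let $\omega_h$ be the two-letter word $(h,h+1)$. For $\ell<h$, let $\omega_\ell$ consist of the letter $\ell$ followed by $J$ copies of $\omega_{\ell+1}$. Place the letters of $\omega_0$ in order on the line, and let $\mu_\ell$ be uniform on the positions of letter $\ell$.

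For $\ell<j$, each of the $J^\ell$ copies of $\omega_\ell$ starts with $\ell$ and has mass $J^{-\ell}$ under both $\mu_\ell$ and $\mu_j$. The difference of their distribution functions therefore lies in $[0,J^{-\ell}]$, so
$$\|\mu_\ell-\mu_j\|_{\mathcal I}\le J^{-\ell},\qquad\ell<j. \tag{15}$$
Adjacent letters are distinct. A gap between them has *type* $\ell$ if the smaller letter is $\ell$. There is one gap of type $0$, and there are at most $2J^\ell$ gaps of type $\ell$ for $1\le\ell\le h$.

*The kernel.* Since $2k+1<L$, we can fix $\theta>0$ with $\lambda:=1-(1+\theta)(2k+1)/L>0$. Take $h=k$ and $J=\lfloor\theta n\rfloor$. Place the first letter at $\lambda$, and give each gap of type $\ell$ the length $(1+\theta)J^{-\ell}/L$. The word fits in $[\lambda,1]$.

From a position with letter $\ell$, use the transition law
$$Q_0=\mu_0,\qquad Q_\ell=(1-1/n)\mu_\ell+\mu_{\ell-1}/n\quad(\ell\ge1).$$
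By (15), $\|Q_\ell-Q_j\|_{\mathcal I}\le(1+\theta)J^{-\ell}$ for $\ell<j$. Linear interpolation across the gaps and constant extension outside them give $P\in\mathcal K_1(L)$.

Take adjacent positions with letters $k$ and $k+1$. Their distance is $O(n^{-k})$. Their probabilities of being at letter $0$ after $n$ steps differ by $\mathbf P(\mathrm{Bin}(n,1/n)=k)\to e^{-1}/k!$. This proves (c).

*Proof of Corollary 1.* We use
$$\hat P^n-P^n=\sum_{m<n}\hat P^{n-1-m}(\hat P-P)P^m,\qquad|\sigma(f)|\le\operatorname{Lip}(f)\|\sigma\|_{\mathcal I}.$$
The error is thus at most $\epsilon(1+\sum_{1\le m<n}\Lambda_m)$, and Theorem 1(b) applies.

For sharpness, replace $Q_{k+1}$ by $\mu_{k+1}$ in the kernel above. The one-period error is at most $J^{-k}/n$. From letter $k+1$, the modified chain never reaches letter $0$. The original chain reaches it by time $n$ with probability $\mathbf P(\mathrm{Bin}(n,1/n)\ge k+1)$, which is bounded away from zero. ■

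## Appendix D: Proof of Theorem 2

Under the quantile coupling, $\mathbb E|Y_{t+1}-Y'_{t+1}|\le L\,\mathbb E\|\mathbf x_t-\mathbf x_t'\|_2$. The expected distance between the contexts therefore grows by a factor of at most $1+L$ per period. Applying Assumption 1 in the last period gives the upper bound.

For the lower bound, it suffices to take $d=2$. Put $\beta=\lfloor L/12\rfloor$ and $h=\lfloor n/2\rfloor+1$.

*The clock.* Use the word of Appendix C with $J=2(h+1)$, and give each gap of type $\ell$ the length $J^{-\ell-1}/3$. The word fits in $[0,1/3]$. By (15), the map that sends a position with letter $\ell$ to $\mu_{\min\{\ell+1,h+1\}}$ is $3$-Lipschitz.

*The signal.* Choose an integer $m$ such that $2/m$ is below the smallest clock gap. For $0\le j\le h+2$, let
$$m_j=m\beta^{h+2-j},\qquad\mathcal G_j=\{2/3+i/(6m_j):1\le i\le2m_j\}.$$
Let $\nu_{j,b}$ be uniform on the points of $\mathcal G_j$ whose index has parity $b$. In the Kolmogorov distance, $\nu_{j,0}$ and $\nu_{j,1}$ are $1/m_j$ apart, and each is within $1/m_j$ of the uniform law on $[2/3,1]$.

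For a clock position $z$ with letter $\ell$, define

- $P((z,y),\cdot)=\nu_{\ell+1,b}$ if $y\in\mathcal G_\ell$ has parity $b$;
- $P((y,z),\cdot)=\mu_{\min\{\ell+1,h+1\}}$ if $y\in\bigcup_j\mathcal G_j$.

On this finite set of contexts, $P$ is $6\beta$-Lipschitz in the Kolmogorov distance. For two contexts of the first kind, the ratio is at most $1$ if the letters differ and at most $6\beta$ if they agree. For two of the second kind, it is at most $3$. Contexts of different kinds are at least $1/3$ apart.

Extend the distribution functions by McShane's formula [14]:
$$F(\mathbf x,y)=\min\Big\{1,\ \min_{\mathbf x'}\big[F(\mathbf x',y)+6\beta\|\mathbf x-\mathbf x'\|_2\big]\Big\},\qquad y\in[0,1].$$
The inner minimum is over a finite set, so these are again distribution functions. The interval distance is at most twice the Kolmogorov distance. Hence, the extension belongs to $\mathcal K_2(L)$.

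Let $z$ have letter $0$. For odd $n$, start from $(z,y)$ with $y\in\mathcal G_0$. For even $n$, start from $(y,z)$ with $y\in\mathcal G_1$. In both cases, the load after $n$ periods has law $\nu_{h,b}$, where $b$ is the parity of $y$. Two adjacent values of $y$ give the Lipschitz ratio $6\beta^h$ or $6\beta^{h-1}$, respectively. Each is at least $\beta^{n/2}$. ■

## Appendix E: Proof of Theorem 3

### Upper bound

Fix a cell $I$ with marked times $\tau_1<\tau_2<\cdots$. These are stopping times at least $n$ apart. Let $F_x$ be the distribution function of $P^n(x,\cdot)$. The variables
$$\xi_i(y)=1\{Y_{\tau_i+n}\le y\}-F_{Y_{\tau_i}}(y),$$
set to zero if $\tau_i>T$, are martingale differences bounded by one. Put $\epsilon_0=1$ and $\epsilon_j=\int_0^1|j^{-1}\sum_{i\le j}\xi_i(y)|\,dy$. Orthogonality, Azuma's inequality, and Jensen's inequality give $\mathbb E\epsilon_j\le j^{-1/2}$ and $\mathbb E\epsilon_j^4=O(j^{-2})$.

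Every visit to $I$ lies in one window $[\tau_{j+1},\tau_{j+1}+n)$ and uses $j$ samples. Since (1) is $1$-Lipschitz in the load, the regret of this visit is at most $2\Lambda/m+2\epsilon_j$.

Given the past at $\tau_{j+1}$, the expected number of unmarked visits in the window is at most $q_I=\sum_{l=1}^{n-1}\sup_{x\in I}P^l(x,I)$. For any points $x_i$ in the ordered cells $I_i$, summation by parts gives $\sum_iP^l(x_i,I_i)\le1+\Lambda_l$. Thus, $\sum_Iq_I\le\sum_{l=1}^{n-1}(1+\Lambda_l)$. The $\epsilon_j$ terms of the unmarked visits therefore contribute $O_{n,L}(\sqrt T)$.

For the marked visits, put $\bar T=T/m$. Use $\mathbb E\epsilon_j\le j^{-1/2}$ for $1\le j\le\bar T$, and $\epsilon_j\le\bar T^{-1/2}+\bar T^{3/2}\epsilon_j^4$ for $j>\bar T$. There are at most $T$ marked visits in all, so their contribution is $O(m+\sqrt{mT})$. Adding $2\Lambda T/m$ and substituting $m$ proves (a).

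### Lower bound

We use Assouad's method [15]. Take the kernel of Appendix C, where now $k\ge1$. Put
$$m=\lceil(n^{2k+1}T)^{1/3}\rceil\ge n^{k+1},\qquad\delta=c_2n^{k+1}/m,$$
for a small constant $c_2=c_2(L)\le1/4$.

Replace the position of letter $0$ by the set $Z$ of points $z_i=i\lambda/(2m)$, $1\le i\le2m$. Let $\mu_0$ be uniform on $Z$. For $v\in\{\pm1\}^m$, set $v(z_{2i-1})=v_i$ and $v(z_{2i})=-v_i$. For $z\in Z$, define
$$P_v(z,\cdot)=\Big(1-\frac1n\Big)\mu_0+\frac1n\Big[\big(\tfrac12+\delta v(z)\big)\mu_k+\big(\tfrac12-\delta v(z)\big)\mu_{k+1}\Big].$$
The other letters keep the laws $Q_\ell$. Adjacent rows in $Z$ differ by at most $2\delta J^{-k}/n\le L\lambda/(2m)$ if $c_2$ is small. After interpolation, $P_v\in\mathcal K_1(L)$.

Mixtures of the $\mu_\ell$ evolve independently of $v$. The letter jumps with probability $1/n$ per period, either from $\ell\ge1$ to $\ell-1$, or from $0$ to $k$ or $k+1$ with equal probabilities. Start from the stationary mixture, in which $Z$ has mass $p_0=1/(k+3/2)$. Then
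$$P_v^n(z,\cdot)=\bar\mu+v(z)\frac\delta n\,\sigma,\qquad\sigma=(\mu_k-\mu_{k+1})P_v^{n-1},$$
where $\bar\mu$ and $\sigma$ are combinations of the $\mu_\ell$ that do not depend on $v$ or $z$.

Let $b_j=\mathbf P(\mathrm{Bin}(n-1,1/n)=j)$. Let $u_j$ be the probability that the letter, started at $0$, is again $0$ after $j$ jumps. Since $b_{j+1}\le b_j/(j+1)$ and $u_0=1$,
$$\sigma(Z)=\sum_{j\ge0}u_j(b_{k+j}-b_{k+j+1})\ge b_k/2,$$
which is bounded away from zero.

Consider one unit with no start-up cost and no timing constraints. When on, it produces $p=\lambda+(1+\theta)/L$, the first position outside $Z$. Set $LSP=1$ and $PCP=0$, and let the fuel cost be $\int\min\{y,p\}\,d\bar\mu(y)$. At context $z\in Z$, the expected cost of "on" minus that of "off" is
$$v(z)\frac\delta n\,\sigma(Z)\Big(p-\int y\,d\mu_0\Big).$$
Thus, $v(z)$ determines the correct decision, and a wrong decision costs at least $c_3\delta/n$ with $c_3=c_3(L)>0$.

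Suppose that $v$ and $v'$ differ only in coordinate $i$. The two affected states have total probability $p_0/m$ in each period, and each affected row has Kullback–Leibler divergence at most $16\delta^2/n$. The laws of $(Y_0,\dots,Y_T)$ therefore have divergence at most $16T\delta^2/(mn)\le16c_2^2$. By Pinsker's inequality, their total variation distance is at most $p_0/2$ for small $c_2$.

Fix $t\ge1$. Let $a_z$ be the decision that the algorithm would make if $Y_t=z$. It depends only on $Y_0,\dots,Y_{t-1}$ and internal randomness. Given these and $Y_t\in Z$, the load $Y_t$ is uniform on $Z$. The regret in period $t$ is thus at least
$$\frac{c_3\delta}{n}\cdot\frac1{2m}\sum_{z\in Z}\mathbf P_v(Y_t\in Z,\ a_z\text{ is wrong}).$$
For $z\in\{z_{2i-1},z_{2i}\}$, the probabilities under $v$ and $v'$ sum to at least $p_0/2$. Averaging over $v$ and summing over $t$, we find a $v$ for which
$$R(T)\ge\frac{c_3p_0}{4}\cdot\frac{T\delta}{n}\ge c(L)\,n^{(k-1)/3}T^{2/3}.\qquad■$$
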